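# Root-n Proximal Inference with Possibly Invalid Proxies, outside a Small Set of Randomization Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal confidence intervals presuppose valid and complete proxies. We determine when they can be protected against arbitrary failure of these assumptions. Suppose the outcome is bounded, the proxies precede treatment, and an unknown fraction $t\le 1/2$ of treatments is decided as if by a coin. We construct an interval for the counterfactual mean that has finite-sample coverage in every population, for all $t$ outside $\kappa$ population-dependent intervals of length $\varepsilon$. There are no exceptions when a specified class contains a valid outcome bridge function.

Under positivity and regularity of that class, an interval with these guarantees can have root-$n$ length whenever such a bridge exists if and only if a system of integral equations of order at most $\kappa-1$ has a square-integrable solution. The proxies may be discrete or continuous, and the condition forces the treatment bridge function to be nonunique. If $k$ is the least solvable order, length $n^{-1/2}\varepsilon^{-(k+1)}$ is attainable. The exponent is optimal when $k=1$ or the operators have finite rank. The characterization treats the law of the covariates, proxies and treatment as known. Our interval attains the rate without this knowledge when the system has a solution in a specified smooth class.

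## 1 Introduction

Proximal causal inference corrects for an unmeasured confounder through two proxies, which must satisfy exclusion restrictions and a completeness condition (Miao et al., 2018; Cui et al., 2024). Zhang et al. (2023) showed that root-$n$ inference does not need unique bridge functions. Following Severini and Tripathi (2012), they also showed that, under regularity conditions, it does need the second bridge equation to be solvable once the first is. Other work relaxes the statistical conditions further (Bennett et al., 2022, 2023; Shen et al., 2026). All these intervals cover a functional of the observed law. Whether that functional is the causal effect depends on assumptions about a variable that is never seen.

A separate literature checks causal assumptions against data. Entner et al. (2013) and Huber and Kueck (2022) use an auxiliary variable to verify the absence of unmeasured confounding. Kummerfeld et al. (2022) and Xie et al. (2024) validate proxies in linear models. These methods rely on faithfulness, which does not by itself support uniformly valid inference (Robins et al., 2003). The usual remedy is to assume a numerical bound on near-cancellations (Zhang and Spirtes, 2003; Silva and Evans, 2016), and such bounds can exclude many laws (Uhler et al., 2013).

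This note instead allows every population, and limits how often an interval may fail as one scalar feature of the study varies. That feature is the fraction $t$ of units whose treatment is decided as if by a coin. Neither $t$ nor the identity of these units is known. For a bounded outcome and pretreatment proxies, we prove three results.

1. **Coverage.** One interval has finite-sample coverage in every population, except when $t$ lies in $\kappa$ intervals of length $\varepsilon$. The analyst chooses $\kappa$ and $\varepsilon$. No exclusion restriction, completeness condition or bridge function is assumed (Theorem 2).
2. **The condition for root-$n$ length.** Under positivity and regularity conditions, and with the law of the covariates, proxies and treatment known, this protection is compatible with root-$n$ length exactly when an explicit system of integral equations of order $k\le\kappa-1$ is solvable. It is never compatible with a unique treatment bridge function (Theorem 1, Proposition 2).
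3. **The cost.** With $k$ the least solvable order, the optimal length is of order $n^{-1/2}\varepsilon^{-(k+1)}$ if $k=1$ or the operators have finite rank. For a confounder with $r$ categories, a complete outcome proxy and a treatment proxy with $r+\ell$ categories, generically $k=\lceil r/\ell\rceil$ (Theorem 1, Proposition 3).

The exceptional values of $t$ are unknown, and a given study could lie among them. Theorem 1 shows that some exceptions are unavoidable. Perturbing a worst-case instance is the idea of smoothed analysis (Spielman and Teng, 2004), and mixtures of confounded and unconfounded units appear in the sensitivity model of Bonvini and Kennedy (2022).

Section 2 introduces the integral equations and characterizes root-$n$ length. Section 3 constructs the interval, and Section 4 discusses limitations. The regularity conditions and longer proofs are in the appendices.

## 2 Identification

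Let $A$ be a binary treatment, $X$ a vector of covariates, and $Z$ and $W$ candidate treatment and outcome proxies. Write $V=(X,Z,W)$. All variables take values in standard Borel spaces. We observe $n$ independent copies of $(V,A,Y)$, and the target is $\mu=\mathbb E[Y(1)]$.

**Assumption 1.** $Y=AY(1)+(1-A)Y(0)$, both potential outcomes lie in $[0,1]$, and treatment does not affect $V$.

Let $D\in\{0,1\}$ be the treatment that a unit would select. A *population* is an arbitrary law of $(V,D,Y(0),Y(1))$. Its *design* $Q$ is the law of $(V,D)$. In the study at *level* $t$, each unit independently receives $A=D$ with probability $1-t$, and the result of a fair coin otherwise. Its treatment probability is therefore

$$\pi_t=(1-t)D+t/2 .$$

Every study has this form with $t=0$. A study whose latent propensity lies in $[t/2,1-t/2]$ has this form at level $t$. We write $s$ for the level at which the data were collected.

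Fix a class $\mathcal H$ of bounded functions of $(W,X)$, such as a Hölder ball. The standard proximal argument assumes that $(Z,A)\perp(Y(1),W)\mid U,X$ for a latent $U$, together with positivity, completeness of $Z$ for $U$, and a solution $h\in\mathcal H$ of

$$\mathbb E[Y-h(W,X)\mid Z,A=1,X]=0. \tag{1}$$

These assumptions give $\mathbb E[Y(1)-h\mid U,X]=0$, and hence $\mathbb E[Y(1)-h\mid Z,A,X]=0$. For $s<1$, the functions $\pi_s$ and $1-\pi_s$ have the same span as $D$ and $1-D$. The last identity is thus equivalent to

$$\mathbb E[Y(1)-h(W,X)\mid Z,D,X]=0. \tag{2}$$

We call a population *bridged* if (2) holds for some $h\in\mathcal H$. In that case $\mu=\mathbb E[h]$.

Throughout, fix $\alpha\in(0,1/2)$, an integer $\kappa\ge1$, and $\varepsilon>0$ with $\kappa\varepsilon<1/2$.

**Definition 1.** An interval estimator is *$(\kappa,\varepsilon)$-valid* on a family of populations if, for each population in the family, the set of levels $s\in[0,1/2]$ at which it covers $\mu$ with probability less than $1-\alpha$

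* can be covered by $\kappa$ closed intervals of length $\varepsilon$, and
* is empty if the population is bridged.

The second requirement is ordinary validity under the proximal assumptions. The first is protection against their failure.

For real $t$, define an operator $T_t:L_2(W,X)\to L_2(Z,X)$ and its adjoint by

$$T_th=\mathbb E[\pi_t h(W,X)\mid Z,X],\qquad T_t'g=\mathbb E[\pi_t g(Z,X)\mid W,X].$$

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L_2$ inner product and norm. The treatment bridge equation at level $t$ is $T_t'q=1$, so the null space $\mathcal N_t$ of $T_t'$ describes the nonuniqueness of its solutions.

**Definition 2.** A *chain* is a polynomial $g(t)=\sum_j t^jg_j$, with coefficients in $L_2(Z,X)$, such that $g(t)\in\mathcal N_t$ for all $t$. Let $\mathcal S_k$ be the linear span of the coefficients of all chains of degree at most $k$. The *order* of the design is the least $k$ such that $1\in\mathcal S_k$, or $\infty$ if there is none.

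The order is at least one, because $T_1'1=1/2$. It is also determined by the observed law. To see this, put $\omega_u=(1-u)A+u/2$. At level $s<1$,

$$\mathbb E[\omega_u\mid V,D,Y(1)]=\pi_{s+u(1-s)}, \tag{3}$$

and an affine change of variable preserves both the degree of a polynomial and the span of its coefficients. Chains of degree at most $k$ form a linear space. Hence the order is at most $k$ if and only if there are $g_{ij}\in L_2(Z,X)$, $0\le i,j\le k$, such that

$$\mathbb E\big[Ag_{ij}+(\tfrac12-A)g_{i,j-1}\mid W,X\big]=0\quad(0\le i\le k,\ 0\le j\le k+1),\qquad \sum_{i=0}^k g_{ii}=1, \tag{4}$$

where $g_{i,-1}=g_{i,k+1}=0$. This system involves neither the outcome nor a latent variable.

The next proposition shows why chains matter.

**Proposition 1.** *Suppose Assumption 1 holds and the design has order $k<\infty$. If (1) has a square-integrable solution at $k+2$ levels in $[0,1)$, then every such solution, at every level in $[0,1)$, has mean $\mu$.*

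*Proof.* Let $b(t)=\mathbb E[\pi_tY(1)\mid Z,X]$, so that (1) at level $t$ reads $T_th=b(t)$. For a chain $g$ of degree at most $k$, the polynomial $\langle b(t),g(t)\rangle$ has degree at most $k+1$. It vanishes wherever (1) is solvable, so it is identically zero.

Let $h$ solve (1) at level $s$, and put $e=\mathbb E[Y(1)-h\mid Z,X]$. The affine function $b(t)-T_th$ equals $0$ at $t=s$ and $e/2$ at $t=1$. Hence $(t-s)\langle e,g(t)\rangle=0$ for all $t$. Thus $e\perp\mathcal S_k$, and $\mu-\mathbb E[h]=\langle e,1\rangle=0$. ∎

Our main result is that chains are necessary for root-$n$ inference, as well as sufficient. For a design $Q$, define the minimax length

$$L_n(Q)=\inf_{\hat I}\ \sup\ \mathbb E|\hat I| .$$

The infimum is over intervals that are $(\kappa,\varepsilon)$-valid on all populations with design $Q$; they may depend on $Q$. The supremum is over bridged populations with design $Q$ and levels $s\in[0,1/2]$. We say that $Q$ has *finite rank* if $T_0$ and $T_1$ do.

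Assumptions 2 and 3, stated in Appendix A, require positivity and that $\mathcal H$ be neither too large nor too small. A sufficiently smooth Hölder ball qualifies.

**Theorem 1.** *Suppose Assumptions 1, 2(i) and 3 hold, and let $k$ be the order of $Q$.*

*(i) If $k\le\kappa-1$, then $\limsup_n\sqrt n\,L_n(Q)\le K\varepsilon^{-(k+1)}$.*

*(ii) If $k\ge\kappa$, including $k=\infty$, then $\sqrt n\,L_n(Q)\to\infty$. If in addition $V$ takes finitely many values, then $\inf_nL_n(Q)>0$.*

*(iii) If $k\le\kappa-1$, and either $k=1$ or $Q$ has finite rank, then $\liminf_n\sqrt n\,L_n(Q)\ge K'\varepsilon^{-(k+1)}$ for all sufficiently small $\varepsilon$.*

*The constants $K,K'\in(0,\infty)$ depend only on $Q$, $\mathcal H$, $\kappa$ and $\alpha$.*

Since $k\ge1$, root-$n$ length always needs at least two exceptional intervals. We next compare system (4) with the usual treatment bridge equation.

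**Proposition 2.** *Consider a level $s<1$.*

*(a) If the order is finite, then $\mathbb E[Aq(Z,X)\mid W,X]=1$ has a square-integrable solution, and the solution is not unique.*

*(b) Suppose $0<\mathbb P(A=1\mid W,X)<1$. The order is one if there are $\iota,q_0,q_1\in L_2(Z,X)$ with*

$$\mathbb E[\iota\mid W,A,X]=A,\qquad \mathbb E[q_a\mid W,A,X]=\frac{I(A=a)}{\mathbb P(A=a\mid W,X)},\quad a=0,1 .$$

*Proof.* (a) The space $\mathcal S_k$ is spanned by values $g(\tau)$ of chains at points $\tau\ne s$. The operator $T_1'$ is a linear combination of $T_s'$ and $T_\tau'$, so $T_1'g(\tau)$ lies in the range of $T_s'$. Hence so does $1=2T_1'1$. For nonuniqueness, divide a nonzero chain by the largest possible power of $t-s$. The result is a chain whose value at $s$ is a nonzero element of $\mathcal N_s$.

(b) Suppose that, conditionally on $(W,X)$, the variables $Ag$ and $(1-A)g'$ have mean zero, while $(1-A)g$ and $Ag'$ have equal means. Since $\omega_u=(1-u/2)A+(u/2)(1-A)$, the polynomial $(1-u/2)g-(u/2)g'$ is a chain in the variable $u$. Hence $g,g'\in\mathcal S_1$. The pairs $(1-\iota,\ q_1-\iota)$ and $(q_0-1+\iota,\ \iota)$ both have this property, and $1=(1-\iota)+\iota$. ∎

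Part (a) shows that finite order contains the necessary condition of Zhang et al. (2023). It also shows that the nonuniqueness they permit becomes a requirement once the proxies are in doubt.

When $W$ and $X$ are absent, part (b) holds as soon as $Z$ is associated with $A$. Proposition 1 is then a version for means of the rule of Entner et al. (2013) and Huber and Kueck (2022). Theorem 1 gives the optimal length $n^{-1/2}\varepsilon^{-2}$ for that setting.

**Example (a continuous confounder).** Omit $X$. Let $U$ be a bounded random vector, let $Z_1$ equal $U$ plus bounded independent noise, and let $Z_2=\pm1$ be an independent fair sign. Suppose $W\perp(Z,A)\mid U$ and $\mathbb P(A=1\mid U,Z)=a(U)+cZ_2$, where $a$ is a polynomial and $c\ne0$.

For each polynomial $p$ there is a polynomial $\tilde p$ with $\mathbb E[\tilde p(Z_1)\mid U]=p(U)$. The function $g=\tilde p_1(Z_1)+Z_2\tilde p_2(Z_1)$ satisfies $\mathbb E[g\mid U]=p_1$ and $\mathbb E[Ag\mid U]=ap_1+cp_2$. Taking $(p_1,p_2)$ equal to

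$$\big(a,\ a(1-a)/c\big),\qquad \big(1,\ -a/c\big),\qquad \big(1,\ (1-a)/c\big)$$

gives $\iota$, $q_0$ and $q_1$. The order is one, and (4) has a polynomial solution.

**Proposition 3.** *Omit $X$. Let $U$ take $r$ values and $Z$ take $r+\ell$ values. Suppose $W\perp(Z,D)\mid U$, and that the $r$ laws of $W$ given $U$ are linearly independent. For Lebesgue-almost every law of $(U,Z,D)$, the order is $\lceil r/\ell\rceil$ if $\ell\ge1$, and $\infty$ if $\ell\le0$.*

These designs have finite rank. For almost all of them, under the conditions of Theorem 1, root-$n$ length is attainable exactly when $\ell\ge1$ and $\ell(\kappa-1)\ge r$. The optimal length is then of order $n^{-1/2}\varepsilon^{-\lceil r/\ell\rceil-1}$. One spare category gives the exponent $r+1$, and $r$ spare categories give the best possible exponent, $2$.

## 3 Estimation Strategy

The interval below uses neither the design, nor its order, nor the level $s$. As in Manski (1990), we range over all values of the missing potential outcomes. We retain those for which a sample criterion is small, as in the set estimators of Chernozhukov et al. (2007) and Santos (2011).

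### 3.1 Estimation of a set of completions

Choose a class $\mathcal G$ of test functions of $(Z,X)$. The misfit of (1) at level $t$ is

$$C(t)=\inf_{h\in\mathcal H}\sup_{g\in\mathcal G}\big|\mathbb E[\pi_t\,g\,\{Y(1)-h\}]\big| .$$

A *completion* is a vector $y\in[0,1]^n$ that agrees with the observed outcome of every treated unit. Write $\mathbb P_n$ for the sample average, and define

$$C_n(u,y)=\inf_{h\in\mathcal H}\sup_{g\in\mathcal G}\big|\mathbb P_n[\omega_u\,g\,(y-h)]\big| .$$

Since $\omega_0=A$, the observed misfit $\hat C=C_n(0,y)$ does not depend on $y$.

Let $\Delta_n$ be the supremum of $|\mathbb P_n\phi-\mathbb E\phi|$ over the functions

$$\phi\in\{Y(1),\ \omega_ugY(1),\ \omega_ugh:\ |u|\le1,\ g\in\mathcal G,\ h\in\mathcal H\}.$$

The bracketing maximal inequality bounds $\sqrt n\,\mathbb E\Delta_n$ by a universal multiple of the $L_2$ bracketing entropy integral of this class (van der Vaart, 1998, Corollary 19.35). Under Assumption 2, it therefore supplies a constant $J$, depending only on $\mathcal H$ and $\mathcal G$, such that

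$$\mathbb E\Delta_n\le J/\sqrt n \tag{5}$$

for every population and level. Put $c_n=J/(\alpha\sqrt n)$.

Call a completion $y$ *admissible* if there are points $u_0<\dots<u_\kappa$ in $[-1,1/2]$, with gaps at least $\varepsilon$, such that

$$C_n(u_j,y)\le\hat C+4c_n,\qquad j=0,\dots,\kappa .$$

In words, the bridge equation must fit about as well at $\kappa+1$ separated levels as it does in the observed study. The proposed interval is

$$\hat I=\Big[\inf_y\mathbb P_ny-c_n,\ \sup_y\mathbb P_ny+c_n\Big],$$

where $y$ ranges over admissible completions. It is empty if there are none. When $\mathcal H$ is convex and the $u_j$ are fixed, each endpoint solves a convex program.

### 3.2 Coverage

**Theorem 2.** *Under Assumptions 1 and 2, for every $n$, the interval $\hat I$ is $(\kappa,\varepsilon)$-valid on the family of all populations. Its exceptional intervals can be chosen independently of $n$ and $\alpha$.*

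In particular, suppose an adversary chooses the population, and $s$ is then drawn from a density on $[0,1/2]$ bounded by $M$. The interval misses $\mu$ with probability at most $\alpha+M\kappa\varepsilon$.

### 3.3 Length

The next bound allows both (1) and (4) to hold only approximately.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $k\le\kappa-1$. Let $g_{ij}$, $0\le i,j\le k$, belong to $\Lambda$ times the absolutely convex hull of $\mathcal G$ and satisfy $\sum_ig_{ii}=1$. Put*

$$g_i(u)=\sum_ju^jg_{ij},\qquad \eta=\max_i\ \sup_{|u|\le1,\ h\in\mathcal H}\big|\mathbb E[\omega_u\,g_i(u)\,h]\big| .$$

*Then, for every population and every $s\in[0,1/2]$,*

$$\mathbb E|\hat I|\le2c_n+\frac{4^{k+2}(k+1)}{k!\,\varepsilon^{k+1}}\Big[\Lambda\{C(s)+7c_n\}+\eta\Big].$$

If the $g_{ij}$ solve (4), then $\eta=0$. If (1) has a solution in $\mathcal H$, then $C(s)=0$. When both hold, the expected length is $O(n^{-1/2}\varepsilon^{-(k+1)})$. Both are conditions on the observed law, and the $g_{ij}$ are never estimated.

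## 4 Discussion

Within the framework of Definition 1, the nonuniqueness of the treatment bridge function decides whether root-$n$ inference survives the removal of the proxy assumptions. The same construction applies to $\mathbb E[Y(0)]$, with the same order, because $1-\pi_t=\pi_{2-t}$. Subtracting the two intervals covers the average treatment effect with probability at least $1-2\alpha$ outside $2\kappa$ exceptional intervals.

Exceptional levels can arise in simple models. Omit $W$ and $X$, let $Z\perp(U,Y(1))$, and suppose $\mathbb P(D=1\mid U,Z,Y(1))=a(U)c(Z)$. At level $0$, the constant $\mathbb E[a(U)Y(1)]/\mathbb E[a(U)]$ solves (1), and it generally differs from $\mu$. Our guarantee limits how many levels can mislead in this way, but it does not locate them. It concerns mixing with a coin, and makes no claim about other perturbations of the propensity.

We have not optimized the constants. For designs of infinite rank and order at least two, Theorem 1 settles whether root-$n$ length is attainable but leaves the exact dependence on $\varepsilon$ open.

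## Appendix A. Regularity conditions

Let $N(x,\mathcal H)$ denote the covering number of $\mathcal H$ at radius $x$ in the supremum norm.

**Assumption 2.**

(i) $\mathcal H$ is nonempty and uniformly bounded, and $\int_0^1\sqrt{\log N(x,\mathcal H)}\,dx<\infty$.

(ii) The same holds for $\mathcal G$.

**Assumption 3.**

(i) $0<\mathbb P(D=1\mid V)<1$ almost surely.

(ii) There is a linear space $\mathcal F$ of bounded functions, dense in $L_2(W,X)$, such that each $f\in\mathcal F$ satisfies $1/2+\gamma f\in\mathcal H$ for all sufficiently small $\gamma>0$.

Consider a Hölder ball on a cube, with radius greater than $1/2$ and smoothness greater than half the dimension. It satisfies 2(i) and 3(ii), with $\mathcal F$ the polynomials. Assumption 3 is used only for the lower bounds.

## Appendix B. Lemmas and Proofs

**Proof of Theorem 2.** The function $C$ is continuous. Let $C^*$ be the minimum of $\max_jC(t_j)$ over all $t_0<\dots<t_\kappa$ in $[0,1/2]$ with gaps at least $\varepsilon$. Put

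$$\mathcal E=\{s\in[0,1/2]:C(s)<C^*\}.$$

By the definition of $C^*$, this set contains no $\kappa+1$ points with gaps at least $\varepsilon$. It can therefore be covered by $\kappa$ closed intervals of length $\varepsilon$: start each interval at the infimum of the part still uncovered. If the population is bridged, then $C\equiv0$ and $\mathcal E$ is empty.

Let $s\notin\mathcal E$. Choose a minimizing tuple, so that $C(t_j)\le C(s)$ for all $j$. The points $u_j=(t_j-s)/(1-s)$ lie in $[-1,1/2]$ and have gaps at least $\varepsilon$.

Let $y^*$ be the completion given by the true values of $Y(1)$. By (5) and Markov's inequality, $\Delta_n\le c_n$ with probability at least $1-\alpha$. On this event, (3) gives

$$C_n(u_j,y^*)\le C(t_j)+2c_n\le C(s)+2c_n\le\hat C+4c_n .$$

Thus $y^*$ is admissible. Since also $|\mathbb P_ny^*-\mu|\le c_n$, we have $\mu\in\hat I$. ∎

**Proof of Theorem 3.** For a completion $y$, define

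$$F_{i,y}(u)=\mathbb P_n[\omega_u\,g_i(u)\,y].$$

This is a polynomial of degree at most $k+1$. Suppose $y$ is admissible, with points $u_j$. Write $y=(y-h)+h$ and take the infimum over $h\in\mathcal H$. This gives

$$|F_{i,y}(u_j)|\le M:=(k+1)\big[\Lambda(\hat C+4c_n+\Delta_n)+\eta\big].$$

Apply Lagrange interpolation at $u_0,\dots,u_{k+1}$. The numerator of the $j$th basis polynomial has coefficients bounded by $2^{k+1}$. Its denominator has absolute value at least $\varepsilon^{k+1}j!\,(k+1-j)!$. Summing over $j$, every coefficient of $F_{i,y}$ is bounded by

$$\frac{4^{k+1}M}{(k+1)!\,\varepsilon^{k+1}} .$$

Now let $y$ and $y'$ be admissible. They agree on treated units, so $\omega_u(y-y')=(u/2)(y-y')$. The coefficient of $u^{i+1}$ in $F_{i,y}-F_{i,y'}$ is therefore $\frac12\mathbb P_n[g_{ii}(y-y')]$. Summing over $i$ and using $\sum_ig_{ii}=1$ yields

$$|\mathbb P_ny-\mathbb P_ny'|\le\frac{4^{k+2}M}{k!\,\varepsilon^{k+1}} .$$

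Finally, $\hat C\le C(s)+2\Delta_n$ and $\mathbb E\Delta_n\le c_n$. Taking expectations completes the proof. ∎

The lower bounds use three lemmas. The first is the part of Kronecker's canonical form that describes null spaces (Gantmacher, 1959, Chapter XII).

**Lemma 1 (Kronecker).** *Let $M_t$ be a linear map, affine in $t$, on a finite-dimensional real vector space $G$. There is a decomposition $G=G_1\oplus\dots\oplus G_m\oplus G_*$, with $m\ge0$ and bases $e_{l0},\dots,e_{ld_l}$ of the $G_l$, such that for every real $t$,*

$$\ker M_t=\operatorname{span}\{e_1(t),\dots,e_m(t)\}\oplus \mathcal K_t,\qquad e_l(t)=\sum_{a=0}^{d_l}t^ae_{la},\qquad \mathcal K_t\subset G_* .$$

*The spaces $\mathcal K_t$ for distinct $t$ are linearly independent. In particular, all but finitely many are zero.*

The $G_l$ correspond to the column minimal indices, and the $\mathcal K_t$ are the eigenspaces of the regular part.

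The second lemma turns root-$n$ length into an inequality for the operators. It uses the two-point method for confidence intervals, as in Low (1997).

**Lemma 2.** *Suppose Assumptions 1 and 3 hold and $L=\liminf_n\sqrt n\,L_n(Q)<\infty$. Let $0<t_0<\dots<t_\kappa\le1/2$ have gaps greater than $\varepsilon$. Then, for every affine $b:\mathbb R\to L_2(Z,X)$ and all $f_0,\dots,f_\kappa\in L_2(W,X)$,*

$$\min_j\big|2\mathbb E[b(1)]-\mathbb E[f_j]\big|\le\frac{3L}{(\frac12-\alpha)^2\sqrt{t_0}}\ \max_j\|b(t_j)-T_{t_j}f_j\| . \tag{6}$$

*Proof. Step 1: reduction to bounded functions.* Both sides of (6) are continuous in $b$ and the $f_j$. By Assumption 3, it suffices to treat $f_j\in\mathcal F$ and $b(t)=\mathbb E[\pi_tm\mid Z,X]$ with $m=m(Z,X,D)$ bounded. Indeed, with $p=\mathbb P(D=1\mid Z,X)\in(0,1)$, such a function has the form

$$b(t)=(1-t/2)\,p\,m(Z,X,1)+(t/2)(1-p)\,m(Z,X,0),$$

and these are dense among affine functions. Note that $2\mathbb E[b(1)]=\mathbb E[m]$.

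*Step 2: a density statement.* Let $\mathcal Z$ be the set of bounded $\zeta(V,D)$ with $\mathbb E[\zeta\mid Z,X,D]=0$. We claim that, for $t\in(0,1/2]$, the functions $\mathbb E[\pi_t\zeta\mid V]$, $\zeta\in\mathcal Z$, are dense in

$$\{\xi\in L_2(V):\mathbb E[\xi\mid Z,X]=0\}.$$

Suppose $\xi$ in this space is orthogonal to all of them. Then $\pi_t\xi$, and hence $\xi$, is almost surely equal to a function $\tilde\xi(Z,X,D)$. Positivity forces $\xi=\tilde\xi(Z,X,1)$ almost surely. Thus $\xi=\mathbb E[\xi\mid Z,X]=0$, which proves the claim.

Fix $d>\max_j\|b(t_j)-T_{t_j}f_j\|$. The function $\mathbb E[\pi_{t_j}(m-f_j)\mid V]$ has conditional mean $b(t_j)-T_{t_j}f_j$ given $(Z,X)$. By the claim, we can choose $\zeta_j\in\mathcal Z$ so that $m_j=f_j+\zeta_j$ satisfies

$$\big\|\mathbb E[\pi_{t_j}(m-m_j)\mid V]\big\|\le d .$$

*Step 3: two-point comparisons.* For $v=v(V,D)$ with $|v|\le1/4$, let $R_v$ be the population with design $Q$, with $Y(0)=0$, and with $Y(1)\mid V,D\sim\text{Bernoulli}(1/2+v)$. Put

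$$\gamma=\frac{(\frac12-\alpha)\sqrt{t_0}}{3d\sqrt n}.$$

For large $n$, the populations $R_{\gamma m}$ and $R_{\gamma m_j}$ are well defined, and $R_{\gamma m_j}$ is bridged by $1/2+\gamma f_j$. Their targets differ by $\gamma|\mathbb E[m]-\mathbb E[f_j]|$.

At level $t$, the success probability of $Y$ given $V$ and $A=1$ under $R_v$ is

$$\tfrac12+\mathbb E[\pi_tv\mid V]/\mathbb E[\pi_t\mid V]\in[\tfrac14,\tfrac34].$$

No other part of the observed law depends on $v$, and $\mathbb E[\pi_t\mid V]\ge t/2$. At level $t_j$, the $\chi^2$ divergence between single observations from $R_{\gamma m}$ and $R_{\gamma m_j}$ is therefore at most $32\gamma^2d^2/(3t_0)$. This also bounds the Kullback–Leibler divergence. By Pinsker's inequality, the two samples are within total variation distance $\frac12-\alpha$.

Take any valid interval. At least one $t_j$ is not exceptional for $R_{\gamma m}$, and no level is exceptional for $R_{\gamma m_j}$. Under $R_{\gamma m_j}$ at that level, the interval contains both targets with probability at least $1-2\alpha-(\frac12-\alpha)=\frac12-\alpha$. Hence, for all large $n$,

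$$L_n(Q)\ge(\tfrac12-\alpha)\,\gamma\,\min_j|\mathbb E[m]-\mathbb E[f_j]| .$$

Multiply by $\sqrt n$, take the lower limit, and let $d$ decrease to $\max_j\|b(t_j)-T_{t_j}f_j\|$. ∎

The third lemma recovers chains from null spaces at finitely many levels.

**Lemma 3.** *Let $S_0,\dots,S_\kappa$ be disjoint sets of $\kappa+1$ real numbers each. Suppose that for every $(t_0,\dots,t_\kappa)\in S_0\times\dots\times S_\kappa$ there is an index $i$ with*

$$1\in\sum_{j\ne i}\mathcal N_{t_j}. \tag{7}$$

*Then the order is at most $\kappa-1$.*

*Proof.* Fix one representation (7) for each tuple. Let $G$ be the span of the finitely many vectors used, and apply Lemma 1 to the restriction of $T_t'$ to $G$. Each $e_l(t)$ is a chain. It therefore suffices to show that $1$ has no component in $G_*$, or in any $G_l$ with $d_l\ge\kappa$.

The component in $G_*$ lies in $\sum_j\mathcal K_{t_j}$ for every tuple. Some two tuples have no entry in common, and the $\mathcal K_t$ are independent. So this component is zero.

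Suppose that $d_l\ge\kappa$ and that the component $\sum_ac_ae_{la}$ in $G_l$ is nonzero. Define a linear functional on polynomials of degree at most $d_l$ by $\Phi(x^a)=c_a$. Choose $0\le a\le d_l-\kappa$ such that $p\mapsto\Phi(x^ap)$ is not identically zero on polynomials of degree at most $\kappa$. Then

$$\Psi(z_1,\dots,z_\kappa)=\Phi\Big(x^a\prod_{j=1}^\kappa(x-z_j)\Big)$$

is a nonzero polynomial, affine in each variable.

Projecting (7) onto $G_l$ shows that $\Phi$ is a linear combination of the evaluations at $t_j$, $j\ne i$. Hence $\Psi((t_j)_{j\ne i})=0$. It follows that the nonzero polynomial

$$\prod_{i=0}^\kappa\Psi\big((t_j)_{j\ne i}\big)$$

vanishes on $S_0\times\dots\times S_\kappa$. But it has degree at most $\kappa$ in each variable, and each $S_j$ has $\kappa+1$ points. This is a contradiction. ∎

**Proof of Theorem 1(i).** Choose finitely many chains of degree at most $k$ whose coefficients have $1$ in their span. Let $\mathcal G$ be the finite set of these coefficients.

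The proofs of Theorems 2 and 3 use Assumption 2 only through (5) and the continuity of $C$. Both remain true on populations with design $Q$. Indeed, $\mathcal G$ is a finite subset of $L_2$, so the class defining $\Delta_n$ has a square-integrable envelope and a bracketing integral bounded in terms of $Q$ and $\mathcal H$.

The substitution $t=s+u(1-s)$ and its inverse act on polynomial coefficients by matrices that are bounded uniformly over $s\in[0,1/2]$. Hence (4) has a solution in $\Lambda$ times the absolutely convex hull of $\mathcal G$, with $\Lambda$ independent of $s$. Apply Theorems 2 and 3, with $\eta=0$ and, for bridged populations, $C(s)=0$. ∎

**Proof of Theorem 1(ii).** Since $\kappa\varepsilon<1/2$, we can choose sets $S_0,\dots,S_\kappa\subset(0,1/2)$, of size $\kappa+1$, so that every tuple in their product is increasing with gaps greater than $\varepsilon$. By Lemma 3, there is a tuple for which (7) fails for every $i$. Fix this tuple.

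For $x=(b,f_0,\dots,f_\kappa)$ as in Lemma 2, write

$$\Gamma x=\big(b(t_j)-T_{t_j}f_j\big)_{j=0}^\kappa,\qquad \beta_i(x)=2\mathbb E[b(1)]-\mathbb E[f_i].$$

We first show that no $|\beta_i(x)|$ is bounded by a multiple of $\|\Gamma x\|$. If one were, the Riesz representation theorem would give $g_0,\dots,g_\kappa\in L_2(Z,X)$ with

$$\beta_i(x)=\sum_j\langle g_j,\ b(t_j)-T_{t_j}f_j\rangle\quad\text{for all }x .$$

Varying $f_j$ shows that $g_j\in\mathcal N_{t_j}$ for $j\ne i$. Taking all $f_j=0$ and $b(t)=(t-t_i)e$, with $e$ arbitrary, gives

$$2(1-t_i)=\sum_{j\ne i}(t_j-t_i)g_j .$$

This is (7), which was excluded.

Now suppose $\liminf_n\sqrt n\,L_n(Q)<\infty$. By Lemma 2, there is a finite $B$ with $\min_i|\beta_i(x)|\le B\|\Gamma x\|$ for all $x$. Choose $x_i$ with $\|\Gamma x_i\|\le1$ and $|\beta_i(x_i)|>2B(\kappa+1)^2$. Put $x=\sum_i\theta_ix_i$, where the $\theta_i$ are independent and uniform on $[0,1]$. Then $\|\Gamma x\|\le\kappa+1$. Conditioning on all coefficients except $\theta_i$ gives

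$$\mathbb P\{|\beta_i(x)|\le B(\kappa+1)\}<1/(\kappa+1).$$

With positive probability, therefore, $\min_i|\beta_i(x)|>B\|\Gamma x\|$. This contradiction proves that $\sqrt n\,L_n(Q)\to\infty$.

If $V$ takes finitely many values, all the spaces are finite-dimensional, so no $\beta_i$ vanishes identically on $\ker\Gamma$. A real vector space is not a finite union of proper subspaces. Hence some $x\in\ker\Gamma$ has $\beta_i(x)\ne0$ for all $i$.

In finite dimensions, the dense subspaces in Steps 1 and 2 of Lemma 2 are the whole spaces. Thus, for a fixed small $\gamma$, the populations $R_{\gamma m}$ and $R_{\gamma m_j}$ can be chosen to have identical observed laws at level $t_j$. The argument of Step 3 gives $L_n(Q)\ge(1-2\alpha)\gamma\min_i|\beta_i(x)|$ for every $n$. ∎

**Proof of Theorem 1(iii).** We will find $s_0\in(0,1/4)$, a function $e\in L_2(Z,X)$ with $\mathbb E[e]\ne0$, and functions $f(t)\in L_2(W,X)$ such that, as $t\to s_0$,

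$$\|f(t)\|=O(1),\qquad \|e-T_tf(t)\|=O(|t-s_0|^k). \tag{8}$$

Given these, apply Lemma 2 with

$$t_j=s_0+2j\varepsilon,\qquad b(t)=(t-s_0)e,\qquad f_j=(t_j-s_0)f(t_j).$$

The left side of (6) tends to $2(1-s_0)|\mathbb E[e]|>0$ as $\varepsilon\to0$. The maximum on the right side is $O(\varepsilon^{k+1})$. The claimed bound follows.

If $k=1$, take $s_0=1/8$, $e=T_{s_0}1$ and $f(t)=1$.

If $Q$ has finite rank, let $G$ be the sum of the ranges of $T_0$ and $T_1$. This finite-dimensional space contains $1$ and the range of every $T_t$. Each $T_t'$ vanishes on $G^\perp$, so the orthogonal projection of a chain onto $G$ is a chain. Apply Lemma 1 to $T_t'$ on $G$.

A chain in $G$ takes values in $\bigoplus_lG_l$ for all but finitely many $t$, so its coefficients lie there too. Since the order is finite, $1\in\bigoplus_lG_l$. Since the order is $k$, the function $1$ has a nonzero component in some $G_l$ with $d_l\ge k$.

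Define $e\in G$ by requiring that $\langle e,e_l(t)\rangle=(t-s_0)^{d_l}$ for all $t$, and that $e$ be orthogonal to the other summands. Then $\mathbb E[e]=\langle e,1\rangle$ is a nonzero polynomial in $s_0$. Choose $s_0\in(0,1/4)$ that is not a root and has $\mathcal K_{s_0}=0$.

Near $s_0$, the orthogonal complement in $G$ of the range of $T_t$ has the continuous basis $e_1(t),\dots,e_m(t)$. The projection of $e$ onto it therefore has norm $O(|t-s_0|^{d_l})$. The rank of $T_t$ is constant near $s_0$, so its pseudoinverse $T_t^+$ is locally bounded. Thus $f(t)=T_t^+e$ satisfies (8). ∎

**Proof of Proposition 3.** Let $M_t$ be the $r\times(r+\ell)$ matrix with entries $\mathbb E[\pi_tI(U=i,Z=z)]$. By conditional independence and the linear independence of the laws of $W$, we have $\mathcal N_t=\ker M_t$. The pair $(M_0,M_1)$ is an invertible linear function of the cell probabilities of $(U,Z,D)$, and rescaling the pair does not change the order. It therefore suffices to prove the claim for almost every pair of real matrices.

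If $\ell\le0$, then $M_0$ is injective almost everywhere. In that case there is no nonzero chain, by the division argument in Proposition 2(a).

Let $\ell\ge1$ and $k=\lceil r/\ell\rceil$. The generic structure of such pencils is classical (Demmel and Edelman, 1995); we give the short argument needed here. Let $\Theta_j$ send a polynomial $g(t)$ of degree at most $j$ to $M_tg(t)$. The dimension of its domain exceeds that of its codomain by $(j+1)\ell-r$.

Choose $d_1,\dots,d_\ell\in\{k-1,k\}$ with sum $r$. Consider the block diagonal pencil whose $l$th block is

$$(x_0,\dots,x_{d_l})\mapsto(x_1-tx_0,\ \dots,\ x_{d_l}-tx_{d_l-1}).$$

For $j\in\{k-1,k\}$, this pencil has

$$\dim\ker\Theta_j=\sum_l(j+1-d_l)=(j+1)\ell-r,$$

so both maps are onto. It also has $\mathcal S_k=\mathbb R^{r+\ell}$.

Surjectivity is the nonvanishing of a polynomial in the matrix entries. Where it holds, the projector onto $\ker\Theta_k$ is a rational function of those entries, so the spanning property is also the nonvanishing of a polynomial. These properties hold at one pencil, and hence almost everywhere. The order is thus at most $k$ almost everywhere.

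Moreover, almost everywhere,

$$\dim\mathcal S_{k-1}\le k\dim\ker\Theta_{k-1}=k(k\ell-r)<r+\ell,$$

because $(k-1)\ell<r$. Give $M_0$ and $M_1$ independent standard normal entries. The law of the proper subspace $\mathcal S_{k-1}$ is then invariant under rotations, so it contains the fixed vector $1$ with probability zero. Hence the order is exactly $k$ almost everywhere. ∎
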